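# Finite-Time Analysis of Neural Q-Learning for Whittle Indices: A Counterexample and a Short Proof of a Corrected Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-Q-Whittle learns the Whittle index of a restless bandit arm by training a ReLU network on a fast timescale and an index estimate on a slow one. Xiong and Li state an $\mathcal O(k^{-2/3})$ error bound for it. We show that this bound is false as stated, so it has no proof at full strength. On an arm that meets their three numbered assumptions, the error diverges at every network width. Moreover, their slow step sizes are summable, which can keep even a stable run away from the index. We then prove a corrected theorem with non-summable step sizes, an explicit drift condition and non-parallel features. Outside an event of probability $\mathcal O(1/m)$, where $m$ is the width, the error is $\mathcal O(k^{-2/3})$ for one choice of steps and $\mathcal O(1/k)$ for another. Observations are Markovian, no projection is used, and no approximation error remains. The proof is a single induction.

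## 1 Introduction

In a restless multi-armed bandit (RMAB), a controller activates a fixed number of Markovian arms in each round. Whittle's policy [16] ranks the arms by an index, which must be learned when the dynamics are unknown. Avrachenkov and Borkar [2] proposed a tabular two-timescale Q-learning scheme for this task and proved asymptotic convergence. Xiong and Li [17] replaced the table by a two-layer network. Their Theorem 1 asserts a finite-time bound, derived from ten lemmas and a comparison of two Lyapunov functions. We ask:

> *Which finite-time guarantee does Neural-Q-Whittle satisfy without projection, and how short can its proof be?*

Our answer has three parts.

- **The stated theorem is false.** Theorem 1 gives two separate obstructions. One refutes the inequality in [17]. The other refutes the conclusion drawn from it, that the error vanishes as time and width grow.
- **The rate holds after a correction.** Theorem 2 proves it for the same updates and the same error function. The step sizes and hypotheses differ, as listed in Remark 3.
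- **The corrected theorem has a short proof.** We freeze only the ReLU gates that start far from their switching points. With high probability this does not change the run at all, so there is no linearization error to track and no second Lyapunov function.

## 2 Preliminaries

**The arm.** Indices are computed one arm at a time. We fix a unichain Markov decision process with $S$ states, actions $\{0,1\}$, transition kernel $p$ and rewards $|r|\le r_{\max}$. State-action pairs are written $i=(s,a)$, and there are $n=2S$ of them. For $Q\in\mathbb R^n$, let $I(Q)$ be the mean of its entries. The temporal difference at $x=(s,a,s')$ under subsidy $\lambda$, and its mean, are

$$
\Delta(x,Q,\lambda)=r(s,a)+(1-a)\lambda+\max_{a'}Q(s',a')-I(Q)-Q(s,a),
$$

$$
B(Q,\lambda)_{(s,a)}=\sum_{s'}p(s'|s,a)\,\Delta((s,a,s'),Q,\lambda).
$$

Unmarked norms are Euclidean. We will often use

$$
|\Delta(x,Q,\lambda)-\Delta(x,Q',\lambda')|\le 3\|Q-Q'\|+|\lambda-\lambda'|. \tag{1}
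$$

**Whittle index.** The average-reward optimality equation of a finite unichain process has a solution [13]. Adding a suitable constant to it gives $q(\lambda)\in\mathbb R^n$ with $B(q(\lambda),\lambda)=0$. Fix a target state $\bar s$ and put $g(Q)=Q(\bar s,1)-Q(\bar s,0)$. The Whittle index $\lambda^*$ of $\bar s$ solves $g(q(\lambda^*))=0$. We write $Q^*=q(\lambda^*)$.

## 3 Neural Q-Learning for Whittle Index

Given features $\phi_i\in\mathbb R^d$ with $\|\phi_i\|\le1$, the network is

$$
f_i(\theta)=\frac1{\sqrt m}\sum_{\ell=1}^m b_\ell\,\sigma(w_\ell^\top\phi_i),\qquad \theta=(w_1,\dots,w_m),
$$

where $\sigma(x)=\max(x,0)$ and $\sigma'(0)=0$. The signs $b_\ell$ are uniform on $\{\pm1\}$ and stay fixed. The weights start from $w_{\ell,0}\sim\mathcal N(0,I_d/d)$. All these draws are independent, and $\lambda_0=0$.

Write $i_k=(S_k,A_k)$, $X_k=(S_k,A_k,S_{k+1})$, $Q_k=f(\theta_k)$ and $\Delta_k=\Delta(X_k,Q_k,\lambda_k)$. Neural-Q-Whittle is the recursion

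$$
\theta_{k+1}=\theta_k+\alpha_k\Delta_k\nabla f_{i_k}(\theta_k),\qquad \lambda_{k+1}=\lambda_k+\eta_k\,g(Q_k). \tag{2}
$$

**Remark 1.** In [17] the features are linearly independent and $d\ll n$. Independence therefore refers to the $d$ basis functions, since $n>d$ vectors in $\mathbb R^d$ cannot be independent.

## 4 Finite-Time Analysis of Neural-Q-Whittle

### 4.1 The Error Function and the Claimed Bound

For a stationary parameter $\theta^*$, the error function of [17] is

$$
M_k=\frac{\eta_k}{\alpha_k}\|\theta_k-\theta^*\|^2+|\lambda_k-y(\theta_k)|^2,
$$

$$
y(\theta)=r(\bar s,1)-r(\bar s,0)+\sum_{s'}\big(p(s'|\bar s,1)-p(s'|\bar s,0)\big)\max_a f_{(s',a)}(\theta).
$$

With the step sizes

$$
\alpha_k=\frac{\alpha_0}{k+1},\qquad \eta_k=\frac{\eta_0}{(k+1)^{4/3}}, \tag{3}
$$

Theorem 1 of [17] asserts that, for all $k$ beyond a mixing time $\tau$,

$$
\mathbb E[M_{k+1}\mid\mathcal F_{k-\tau}]\le \frac{T_1}{(k+1)^2}+\frac{T_2}{(k+1)^{2/3}}+T_3+\Big(2+\frac{2}{(k+1)^{2/3}}\Big)\,\mathcal O\Big(\frac{c_1^3(\|\theta_0\|+|\lambda_0|+1)^3}{\sqrt m}\Big). \tag{4}
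$$

Here $\mathcal F_k$ is the history, and $T_1,T_2,T_3,c_1$ are finite and independent of $k$. Their values will not matter. The three numbered assumptions of [17] are:

1. The chain $X_k$ is irreducible and aperiodic.
2. The largest distance between two rows of $p$ is $2\kappa$, with $0<\kappa<1$.
3. The distance from $\theta^*$ to the stationary point $\theta_0^*$ of the linearized network is at most a constant times the span of the difference of their Q-functions.

### 4.2 Main Results

**Theorem 1 (the claim fails).** *Run (2) with the step sizes (3).*

*(a) For every $\epsilon\in(0,1]$ there are an arm and features, satisfying the three assumptions above, with the following property. Let $m\ge1$, $0<\alpha_0\le1/2$ and $\eta_0>0$. Let each action always have conditional probability at least $\epsilon/2$, as under $\epsilon$-greedy or uniform sampling. Then $M_k\to\infty$ with probability at least $1/4$, and (4) is false.*

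*(b) For every arm, feature map and sampling rule, if $\alpha_0\le1/12$ and $\eta_0\le1/8$, then*

$$
\mathbb E\sup_k|\lambda_k|\le 28\,\eta_0\,(r_{\max}+3\sqrt n).
$$

*If the right side is at most $|\lambda^*|/2$, then $\mathbb E|\lambda_k-\lambda^*|^2\ge|\lambda^*|^2/4$ for all $k$ and all $m$.*

The upper bounds on $\alpha_0$ and $\eta_0$ follow from the small-step condition in the proof of Lemma 9 of [17]. Taking smaller steps therefore does not rescue the claim.

**Remark 2.** Two steps of [17] fail. Its Lemma 4 bounds an expression that is linear in $\lambda$ by a negative quadratic, which is impossible for large $\lambda$. Its Lemma 9 obtains bounded iterates by treating a partial sum of positive terms as non-increasing.

Even for bounded runs, (4) does not imply convergence. Since $\|\theta_0\|^2\approx m$, its last term has order $m$. If $\theta_k$, $\lambda_k$ and $\theta^*$ are all $\mathcal O(1+\|\theta_0\|)$, a bound of that order follows at once from $|y(\theta)|\le2r_{\max}+2\|\theta\|$.

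A valid theorem thus needs both a stability hypothesis and different slow steps. We use the following assumptions.

**Assumption 1.** Actions follow a fixed policy, independently of the initialization. The chain $X_k$ is irreducible and aperiodic. Let $D$ be the diagonal matrix of the stationary probabilities of the pairs $i$.

**Assumption 2.** The vectors $\phi_i$ are nonzero and pairwise non-parallel. This is possible for every $d\ge2$.

**Assumption 3.** There are $\mu_1,\mu_2>0$ such that, for all $Q$ and $\lambda$,

$$
(Q-q(\lambda))^\top DB(Q,\lambda)\le-\mu_1\|Q-q(\lambda)\|^2, \tag{5}
$$

$$
(\lambda-\lambda^*)\,g(q(\lambda))\le-\mu_2(\lambda-\lambda^*)^2. \tag{6}
$$

Assumption 3 replaces Lemma 4 of [17]. It does not involve the network, and Section 5 verifies it for a class of arms. Taking $Q=q(\lambda')$ in (5) and using $\|DB(q(\lambda'),\lambda)\|\le|\lambda-\lambda'|$ gives

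$$
\|q(\lambda)-q(\lambda')\|\le|\lambda-\lambda'|/\mu_1. \tag{7}
$$

**Theorem 2 (corrected bound).** *Under Assumptions 1–3 there is $\beta>0$, depending only on the arm, policy and features, such that the following holds. Let*

$$
\alpha_k=\frac{\alpha_0}{(k+1)^{\nu}},\qquad \eta_k=\frac{\eta_0}{k+1},\qquad \frac23<\nu\le1,\quad \alpha_0>0,\quad \eta_0\ge\frac1{\mu_2}.
$$

*If $\nu=1$, assume also $\eta_0\le\beta\alpha_0$. Then there are a constant $C'$, independent of $k$ and $m$, and an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C'/m$, on which $\theta_k$ converges almost surely to some $\theta^*$ with $f(\theta^*)=Q^*$. For all $k\ge0$,*

$$
\mathbb E\big[(\|Q_k-Q^*\|^2+|\lambda_k-\lambda^*|^2)\,\mathbb 1_{\mathcal E}\big]\le\frac{C'}{(k+1)^{\nu}},\qquad
\mathbb E[M_k\mathbb 1_{\mathcal E}]\le\frac{C'}{(k+1)^{2\nu-1}}.
$$

For $\nu=5/6$ we have $\eta_k/\alpha_k\to0$ and, however $\theta^*$ is defined outside $\mathcal E$,

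$$
\mathbb E\min\{1,M_k\}=\mathcal O(k^{-2/3})+\mathcal O(1/m).
$$

This is the form of guarantee sought in [17]. The choice $\nu=1$ keeps the original fast schedule and gives the rate $1/k$.

**Remark 3.** Theorem 2 is not a proof of (4). It changes the step sizes, replaces the second and third assumptions of [17], and excludes an event of probability $\mathcal O(1/m)$. Since a wide network has many stationary parameters, it takes $\theta^*$ to be the one that the run selects. It covers a fixed sampling policy, as does the Markov chain formulation in Section 4.1 of [17]. Its constants depend on the number of states.

### 4.3 Proof Outline

The proof has three steps, and the statements in Steps 1 and 2 are proved in Appendices B and C. Constants $C$ depend only on the arm, policy and features. Constants $C'$ may also depend on $\beta$ and the step-size parameters. Neither depends on $m$ or on time.

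#### 4.3.1 Step 1: Freezing the Safe Gates

Given $\delta>0$, call neuron $\ell$ *safe* if $|w_{\ell,0}^\top\phi_i|>\delta$ for every $i$. The safe neurons define the Gram matrix

$$
K_{ii'}=\frac1m\sum_{\ell\text{ safe}}\mathbb 1\{w_{\ell,0}^\top\phi_i>0\}\,\mathbb 1\{w_{\ell,0}^\top\phi_{i'}>0\}\,\phi_i^\top\phi_{i'}.
$$

**Lemma 1.** *There is $\gamma>0$, depending only on the features, with the following property. For each $\beta\in(0,1)$ there is $\delta>0$, independent of $m$, such that*

$$
\mathcal G=\{\text{at most }\beta m\text{ neurons are unsafe, and }\gamma I_n\preceq K\preceq nI_n\}
$$

*has probability at least $1-C'/m$.*

Define the *auxiliary network* by replacing $\sigma(w_\ell^\top\phi_i)$ with $\mathbb 1\{w_{\ell,0}^\top\phi_i>0\}\,w_\ell^\top\phi_i$ for safe $\ell$ only. In both networks, each output is 1-Lipschitz in $\theta$ and has gradient norm at most 1, by Cauchy–Schwarz. On $\mathcal G$, the unsafe part of each output satisfies the same bounds with $\sqrt\beta$ in place of 1.

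**Lemma 2.** *Run (2) with either network and put $U_k=r_{\max}+|\lambda_k|+3\|Q_k\|_\infty$. Then $U_{k+1}\le(1+3\alpha_k+\eta_k)U_k$ and $\mathbb E\|Q_0\|^2\le n$.*

For the rest of the proof of Theorem 2, the iterates are those of (2) run with the auxiliary network. Let $\mathbf 1_i$ be the $i$th coordinate vector and put

$$
Z_{k,t}=\sum_{j=k}^{t-1}\alpha_j\Delta_j\mathbf 1_{i_j}.
$$

The safe part is linear, so it contributes exactly $KZ_{k,t}$ to $Q_t-Q_k$. Writing $\theta^{\rm u}$ for the unsafe weights, we get on $\mathcal G$

$$
\|Q_t-Q_k-KZ_{k,t}\|\le\sqrt{n\beta}\,\|\theta^{\rm u}_t-\theta^{\rm u}_k\|. \tag{8}
$$

A safe neuron satisfies $w_{\ell,t}-w_{\ell,0}=m^{-1/2}b_\ell\sum_i\mathbb 1\{w_{\ell,0}^\top\phi_i>0\}Z_{0,t}(i)\phi_i$. Hence

$$
\|w_{\ell,t}-w_{\ell,0}\|\le\|Z_{0,t}\|_1/\sqrt m. \tag{9}
$$

#### 4.3.2 Step 2: Convergence Rate of the Auxiliary Run

Let $\mathcal F_k$ be generated by the initialization and $i_0,\dots,i_k$. Put

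$$
\|Y\|_{L^2}=\big(\mathbb E[\|Y\|^2\mathbb 1_{\mathcal G}]\big)^{1/2},\qquad e_k=\|Q_k-Q^*\|_{L^2}+\|\lambda_k-\lambda^*\|_{L^2}.
$$

The noise enters only through the next two estimates.

**Lemma 3.** *Let $\chi_j$ be $\mathcal F_j$-measurable vectors with $\|\chi_j\|\le1$ on $\mathcal G$. For $k<t\le\infty$,*

$$
\Big\|\sup_{k\le t'<t}\Big\|\sum_{j=k}^{t'}\alpha_j\Delta_j\chi_j\Big\|\,\Big\|_{L^2}\le3\sum_{k\le j<t}\alpha_je_j+C\Big(\sum_{k\le j<t}\alpha_j^2\Big)^{1/2}.
$$

**Lemma 4.** *For $k<t<\infty$,*

$$
\Big\|\sum_{j=k}^{t-1}\alpha_j\big(\Delta(X_j,Q_k,\lambda_k)\mathbf 1_{i_j}-DB(Q_k,\lambda_k)\big)\Big\|_{L^2}\le C(1+e_k)\Big(\sum_{j=k}^{t-1}\alpha_j^2\Big)^{1/2}.
$$

We apply them on a block of steps with $\sum\alpha_j\approx\beta$. The drift reduces the fast error by a fraction of order $\beta$, and every other effect has relative size $\mathcal O(\beta^2)$. An induction then gives the following.

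**Theorem 3.** *For a suitable $\beta$ and the step sizes of Theorem 2, the auxiliary run satisfies $e_k\le C'\sqrt{\alpha_k}$ for all $k$.*

#### 4.3.3 Step 3: Returning to the True Network

*Proof of Theorem 2.* Since $2/3<\nu\le1$, Theorem 3 bounds the right side of Lemma 3, with $t=\infty$, by

$$
C'(k+1)^{1-3\nu/2}+C'(k+1)^{1/2-\nu}\le C'(k+1)^{1-3\nu/2}. \tag{10}
$$

First take $\chi_j=\mathbf 1_{i_j}$ and $k=0$. By Markov's inequality and Lemma 1, the event

$$
\mathcal E=\mathcal G\cap\Big\{\sup_t\|Z_{0,t}\|_1\le\delta\sqrt m\Big\}
$$

has probability at least $1-C'/m$. On $\mathcal E$, (9) shows that $w_{\ell,t}^\top\phi_i$ keeps its strict initial sign for every safe $\ell$ and all $i,t$. The two networks then have equal values and gradients along the auxiliary run. By induction on time, the two runs coincide on $\mathcal E$. Theorem 3 now gives the first bound.

Next take $\chi_j$ to be the gradient used at step $j$. By (10), $\sup_{t\ge k}\|\theta_t-\theta_k\|\to0$ in $L^2$. So $\theta_k$ is almost surely Cauchy on $\mathcal G$, and its limit satisfies

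$$
\|\theta_k-\theta^*\|_{L^2}^2\le C'(k+1)^{2-3\nu}.
$$

By continuity, $f(\theta^*)=Q^*$ on $\mathcal E$.

Subtracting the equations $B(Q^*,\lambda^*)=0$ at $(\bar s,1)$ and $(\bar s,0)$ gives $y(\theta^*)=\lambda^*$. Hence, on $\mathcal E$,

$$
|\lambda_k-y(\theta_k)|\le|\lambda_k-\lambda^*|+2\|Q_k-Q^*\|.
$$

Therefore

$$
\mathbb E[M_k\mathbb 1_{\mathcal E}]\le C'(k+1)^{\nu-1}(k+1)^{2-3\nu}+C'(k+1)^{-\nu}\le C'(k+1)^{1-2\nu}.\qquad\blacksquare
$$

## 5 Examples

**A divergent arm.** Take $S\ge48/\epsilon$ states, zero rewards, $\bar s=1$ and $d=1$. Set $\phi_{(1,1)}=1$ and $\phi_{(1,0)}=1/2$, with all other features zero. From every state $s$, let

$$
p(1|s,0)=1-\frac1S,\qquad p(1|s,1)=1-\frac2S,
$$

and spread the remaining mass evenly over the other states. Appendix D proves Theorem 1(a) for this arm.

**Verification of Assumption 3.** The following sufficient condition is proved in Appendix E.

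**Proposition 1.** *Suppose $D=I_n/n$, and any two rows of $p$ are within $\ell_1$ distance $2\kappa$, where $\kappa<1/2$. Then Assumption 3 holds with $\mu_1=\frac{1-2\kappa}{2n}$ and $\mu_2=\frac{1-2\kappa}{1-\kappa}$.*

**A stable arm on which (3) fails.** Take two states, the uniform policy, $\bar s=1$ and any features satisfying Assumption 2. Let $r(1,1)=1$, with all other rewards zero, and

$$
p(\cdot|1,0)=p(\cdot|1,1)=(\tfrac12,\tfrac12),\qquad p(\cdot|2,0)=(\tfrac23,\tfrac13),\qquad p(\cdot|2,1)=(\tfrac13,\tfrac23).
$$

Proposition 1 applies with $\kappa=1/3$, so Theorem 2 covers this arm. Here $y\equiv\lambda^*=1$. With the steps (3) and small $\alpha_0,\eta_0$, Theorem 1(b) gives $\mathbb EM_k\ge1/4$ for all $k$ and $m$. So the step sizes must change even under our assumptions.

## 6 Conclusion

The finite-time bound stated for Neural-Q-Whittle fails because the fast recursion can be unstable and the slow steps are summable. With a drift condition, non-parallel features and corrected steps, the claimed rate holds outside an event of probability $\mathcal O(1/m)$. We leave open the extension to sampling policies that depend on the iterates.

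## Appendix A: Related Work

**Two-timescale stochastic approximation.** Doan [10] gives finite-time rates for nonlinear recursions with Markovian noise. The closest rate to ours is that of Chandak, Haque and Bambos [8], who obtain $\mathcal O(1/k)$ when the slow update is noiseless, as it is in (2). Chandak [7] allows slow noise and also uses an induction on moment bounds. These results need Lipschitz updates, whereas the ReLU gradient is discontinuous. Our use of blocks of fixed total step size comes from the ODE method [4]. Conditions like (5) are standard for Q-learning with function approximation [9, 12].

**Neural temporal difference learning.** The analyses in [5, 18] linearize the whole network and project the iterates. Cayci et al. [6] avoid projection for discounted policy evaluation with independent samples and early stopping. They also bound the error on a high-probability event. Positivity of the limiting Gram matrix, and the idea of counting neurons near a switching point, are taken from Du et al. [11].

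**Divergence.** Our first example adapts the classical mechanism of [3, 15], in which a small feature bootstraps from a larger one. Instability of relative and differential temporal difference learning is studied in [14, 1]. We know of no earlier counterexample to (4). The need for $\sum_k\eta_k=\infty$ is classical, and Section 2 of [17] lists this condition for the tabular scheme.

## Appendix B: Proofs of the Lemmas

**Proof of Lemma 1.** For $w\sim\mathcal N(0,I_d/d)$, define the symmetric matrix $K^\infty$ by

$$
c^\top K^\infty c=\mathbb E\Big\|\sum_ic_i\mathbb 1\{w^\top\phi_i>0\}\phi_i\Big\|^2.
$$

If this is zero, the sum vanishes on every open cell cut out by the hyperplanes $\phi_i^\perp$. These hyperplanes are distinct by Assumption 2. Crossing $\phi_i^\perp$ at a point on no other hyperplane changes the sum by $\pm c_i\phi_i$, so $c_i=0$. Thus $K^\infty\succ0$. Let $2\gamma$ be its least eigenvalue.

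As $\delta\downarrow0$, the probability that a neuron is unsafe tends to zero and $\mathbb EK\to K^\infty$. Choose $\delta$ so that this probability is at most $\beta/2$ and $\mathbb EK\succeq\frac32\gamma I_n$. The unsafe fraction and the entries of $K$ are averages of $m$ independent bounded variables, so Chebyshev's inequality gives the stated probability. Finally, $K\preceq nI_n$ always holds, since $K\succeq0$ and $\operatorname{tr}K\le n$. ∎

**Proof of Lemma 2.** We have $|\Delta_k|\le U_k$ and $|g(Q_k)|\le U_k$. Hence $\|Q_{k+1}-Q_k\|_\infty\le\|\theta_{k+1}-\theta_k\|\le\alpha_kU_k$ and $|\lambda_{k+1}-\lambda_k|\le\eta_kU_k$, which gives the recursion. The two networks agree at $\theta_0$. Independence of the signs gives $\mathbb EQ_0(i)^2=\mathbb E\sigma(w_{1,0}^\top\phi_i)^2\le1$. ∎

**Proof of Lemma 3.** The variables $\xi_j=\Delta(X_j,Q^*,\lambda^*)$ are bounded by $C$ and are $\mathcal F_{j+1}$-measurable. They satisfy $\mathbb E[\xi_j\mid\mathcal F_j]=B(Q^*,\lambda^*)_{i_j}=0$. Since $\mathcal G\in\mathcal F_0$, Doob's $L^2$ inequality bounds the contribution of $\sum\alpha_j\xi_j\chi_j$ by $C(\sum\alpha_j^2)^{1/2}$. By (1), $\|\Delta_j-\xi_j\|_{L^2}\le3e_j$, and the triangle inequality bounds the rest. ∎

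**Proof of Lemma 4.** Condition on $\mathcal F_k$. Then

$$
F(s,a,s')=\Delta((s,a,s'),Q_k,\lambda_k)\mathbf 1_{(s,a)}-DB(Q_k,\lambda_k)
$$

is a fixed function with stationary mean zero. By (1), $\max\|F\|\le C(1+\|Q_k-Q^*\|+|\lambda_k-\lambda^*|)$. A finite irreducible aperiodic chain converges in total variation at a geometric rate $\rho<1$. So for $k\le j\le j'$, the Markov property at time $j$ gives

$$
\big|\mathbb E[F(X_j)^\top F(X_{j'})\mid\mathcal F_k]\big|\le C\rho^{j'-j}\max\|F\|^2.
$$

Expand the squared norm of the sum, use $2\alpha_j\alpha_{j'}\le\alpha_j^2+\alpha_{j'}^2$, and take expectations on $\mathcal G$. ∎

## Appendix C: Proof of Theorem 3

On $\mathcal G$, put $\|z\|_K=(z^\top K^{-1}z)^{1/2}$, so that $\sqrt\gamma\,\|z\|_K\le\|z\|\le\sqrt n\,\|z\|_K$. Define

$$
u_k=\big\|\,\|Q_k-q(\lambda_k)\|_K\big\|_{L^2},\qquad v_k=\|\lambda_k-\lambda^*\|_{L^2}.
$$

By (7), $e_k\le C(u_k+v_k)$. It therefore suffices to find $A$, independent of $m$, such that for all $t$

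$$
u_t\le A\sqrt{\alpha_t},\qquad v_t\le \frac{4\sqrt n}{\mu_2}A\sqrt{\alpha_t}. \tag{11}
$$

Since $\nu\le1$ and $\mu_2\eta_0\ge1$, these targets decrease slowly:

$$
\sqrt{\alpha_{j+1}/\alpha_j}\ge1-\frac1{2(j+1)}\ge1-\frac{\mu_2\eta_j}2. \tag{12}
$$

**Setup.** The value of $\beta\le1/2$ is fixed at the end, and no constant $C$ depends on $\beta$ or $A$. Given $t$, let $k<t$ be the largest index with $h:=\sum_{j=k}^{t-1}\alpha_j\ge\beta$. For large $t$ this index exists, and it tends to infinity with $t$. So there is $t_0$, independent of $m$, such that for $t\ge t_0$

$$
\alpha_k\le\beta^4,\qquad \beta\le h\le2\beta,\qquad \eta_j\le\min\{\beta\alpha_j,\ \mu_1/2\}\quad\text{for all }j\ge k.
$$

By Lemma 2 and (7), we can choose $A\ge\beta^{-2}$, independent of $m$, so that (11) holds for $t<t_0$. Now let $t\ge t_0$ and assume (11) at all earlier times.

**The slow variable.** By (6) and (7), $g(q(\lambda))=-c(\lambda)(\lambda-\lambda^*)$ with $\mu_2\le c(\lambda)\le2/\mu_1$. For $j=t-1$,

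$$
\lambda_t-\lambda^*=(1-\eta_jc(\lambda_j))(\lambda_j-\lambda^*)+\eta_j\,g(Q_j-q(\lambda_j)).
$$

Since $\eta_jc(\lambda_j)\le1$ and $|g(z)|\le2\sqrt n\,\|z\|_K$,

$$
v_t\le(1-\mu_2\eta_j)v_j+2\sqrt n\,\eta_ju_j\le\Big(1-\frac{\mu_2\eta_j}2\Big)\frac{4\sqrt n}{\mu_2}A\sqrt{\alpha_j}.
$$

By (12), this proves the second half of (11).

**The fast variable.** Put $\omega=A\sqrt{\alpha_k}$. The induction hypothesis and the setup give

$$
e_j\le C\omega\quad(k\le j<t),\qquad \Big(\sum_{j=k}^{t-1}\alpha_j^2\Big)^{1/2}\le\sqrt{\alpha_k}\le\beta^2\min\{1,\omega\}.
$$

So the right side of Lemma 3 is at most $C\beta\omega$, and that of Lemma 4 is at most $C\beta^2\omega$. Four estimates follow.

1. We have $|g(Q_j)|\le2\|Q_j-Q^*\|$ and $\sum_{j=k}^{t-1}\eta_j\le2\beta^2$. Hence $\|\lambda_j-\lambda_k\|_{L^2}\le C\beta^2\omega$ for $k\le j\le t$.

2. Lemma 3, with $\chi_j$ the full gradient, gives $\|Q_j-Q_k\|_{L^2}\le\sqrt n\,\|\theta_j-\theta_k\|_{L^2}\le C\beta\omega$ for $k\le j\le t$.

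3. Lemma 3, with $\chi_j$ the unsafe part of the gradient divided by $\sqrt\beta$, gives $\|\theta_t^{\rm u}-\theta_k^{\rm u}\|_{L^2}\le C\beta^{3/2}\omega$. By (8), $\|Q_t-Q_k-KZ_{k,t}\|_{L^2}\le C\beta^2\omega$.

4. By (1) and estimates 1 and 2, replacing each $\Delta_j$ in $Z_{k,t}$ with $\Delta(X_j,Q_k,\lambda_k)$ changes it by at most $Ch\beta\omega$ in $L^2$. With $H=DB(Q_k,\lambda_k)$, Lemma 4 then gives $\|Z_{k,t}-hH\|_{L^2}\le C\beta^2\omega$.

Let $z=Q_k-q(\lambda_k)$. Estimates 1, 3 and 4, together with (7), yield

$$
\big\|Q_t-q(\lambda_t)-(z+hKH)\big\|_{L^2}\le C\beta^2\omega.
$$

Since $B(q(\lambda_k),\lambda_k)=0$, (1) gives $\|H\|\le3\|z\|$. By (5),

$$
\|z+hKH\|_K^2=\|z\|_K^2+2h\,z^\top H+h^2H^\top KH\le(1-2\mu_1\gamma h+9n^2h^2)\|z\|_K^2.
$$

Now use $\sqrt{1+x}\le1+x/2$, $\beta\le h\le2\beta$ and $u_k\le\omega$. We obtain

$$
u_t\le(1-\mu_1\gamma\beta+C_*\beta^2)\,\omega,
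$$

where $C_*$ depends only on the arm, policy and features.

On the other hand, multiplying (12) over the block gives

$$
A\sqrt{\alpha_t}\ge\Big(1-\frac{\mu_2}2\sum_{j=k}^{t-1}\eta_j\Big)\omega\ge(1-\mu_2\beta^2)\,\omega.
$$

The choice $\beta=\min\{1/2,\ \mu_1\gamma/(C_*+\mu_2)\}$ gives $u_t\le A\sqrt{\alpha_t}$, which closes the induction. ∎

## Appendix D: Proof of Theorem 1

**Part (a).** Use the first arm of Section 5.

*The assumptions hold.* All transition probabilities are positive. So the arm is unichain, and $X_k$ is irreducible and aperiodic under every policy that gives both actions positive probability. The largest $\ell_1$ distance between rows is $2/S$. The single basis function is nonzero.

At $\theta=0$ and $\lambda=0$, all values and temporal differences vanish, for both the network and its linearization. Thus $\lambda^*=0$ and $\theta^*=\theta_0^*=0$ are stationary, and the third assumption reads $0\le0$. The lower bound below does not depend on this choice of $\theta^*$.

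*Reduction to one variable.* Put $\psi_k=m^{-1/2}\sum_\ell b_\ell\sigma(w_{\ell,k})$ and $x_k=\phi_{i_k}$. The features are nonnegative, so $Q_k(i)=\phi_i\psi_k$. By symmetry, $\mathbb P(\psi_0>0)=(1-2^{-m})/2\ge1/4$. Fix an initialization with $\psi_0>0$.

A weight $w_\ell\le0$ never moves again. So the number $N_k$ of positive weights is non-increasing, and hence eventually constant. Each positive weight moves by $m^{-1/2}b_\ell\alpha_kx_k\Delta_k$. Since $\sigma$ is non-decreasing and 1-Lipschitz,

$$
\psi_{k+1}=\psi_k+\rho_k\alpha_kx_k\Delta_k
$$

for some $\rho_k\in[0,1]$. We may take $\rho_k=N_k/m$ whenever $N_{k+1}=N_k$.

Define

$$
\zeta_k=x_k\Big(\mathbb 1\{S_{k+1}=1\}-\frac3{4S}-x_k\Big),\qquad |\zeta_k|\le\frac54.
$$

If $\psi_k>0$ and $\lambda_k\ge0$, then $x_k\Delta_k=\zeta_k\psi_k+x_k(1-A_k)\lambda_k\ge\zeta_k\psi_k$. Since $\alpha_k\le1/2$, induction gives, for every $k$,

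$$
\psi_{k+1}\ge(1+\rho_k\alpha_k\zeta_k)\psi_k>0,\qquad \lambda_{k+1}=\lambda_k+\eta_k\psi_k/2\ge0. \tag{13}
$$

In particular $N_k\ge1$, so $\rho_k$ is eventually a positive constant.

*Divergence.* Let $\mathcal H_k$ be the history just before $A_k$ is drawn. If $S_k\ne1$, then $\zeta_k=0$. If $S_k=1$, then

$$
\mathbb E[\zeta_k\mid\mathcal H_k]\ge\mathbb E[x_k(1-x_k)\mid\mathcal H_k]-\frac3S\ge\frac\epsilon8-\frac3S\ge\frac\epsilon{16}.
$$

Also $\mathbb P(S_k=1\mid\mathcal H_{k-1})\ge1/2$.

Because $\sum\alpha_k^2<\infty$, every $\alpha_k$-weighted series of uniformly bounded martingale differences converges almost surely. Applying this to the centered indicators gives $\sum\alpha_k\mathbb 1\{S_k=1\}=\infty$. Applying it to the centered $\zeta_k$ then gives $\sum\alpha_k\zeta_k=+\infty$.

Take logarithms in (13) and use $\log(1+x)\ge x-2x^2$ for $|x|\le5/8$. This shows that $\psi_k\to\infty$ almost surely. Since $y(\theta_k)=-\psi_k/S$ and $\lambda_k\ge0$,

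$$
M_k\ge\psi_k^2/S^2\longrightarrow\infty.
$$

By Fatou's lemma, the expectation of $M_k$ given the initialization tends to infinity. By the tower property, (4) would keep it bounded. ∎

**Part (b).** We have $\sum_j\eta_j\le4\eta_0\le1/2$ and $\sum_{j<k}3\alpha_j\le\frac14(1+\log(k+1))$. Lemma 2 gives $U_k\le e^{3/4}(k+1)^{1/4}U_0$. Therefore

$$
\sup_k|\lambda_k|\le\sum_k\eta_kU_k\le e^{3/4}\eta_0U_0\sum_{j\ge1}j^{-13/12}\le13e^{3/4}\eta_0U_0\le28\,\eta_0U_0.
$$

Since $\mathbb EU_0\le r_{\max}+3\sqrt n$, the first claim follows. The second follows from $\mathbb E|\lambda_k-\lambda^*|\ge|\lambda^*|-\mathbb E|\lambda_k|$ and Jensen's inequality. ∎

## Appendix E: Proof of Proposition 1

View $p$ as an $n\times S$ matrix $P$, and write $\operatorname{sp}(V)=\max V-\min V$. The hypothesis gives $\operatorname{sp}(PV)\le\kappa\operatorname{sp}(V)$. On $\mathbb R^n$ and $\mathbb R^S$, let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm for the uniform probability measure. A bar denotes the mean.

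Since $D=I_n/n$ is stationary, $P$ preserves means and its adjoint $P^*$ is a stochastic matrix. So the self-adjoint operator $P^*P$ preserves mean-zero vectors and contracts their span by the factor $\kappa$. Its eigenvalues on that subspace are at most $\kappa$. Hence $|PV|^2\le\kappa|V|^2$ whenever $\bar V=0$.

**Inequality (5).** Put $z=Q-q(\lambda)$ and $V(s)=\max_aQ(s,a)-\max_aq(\lambda)(s,a)$. Then $V(s)^2\le z(s,0)^2+z(s,1)^2$, so $|V|^2\le2|z|^2$. Also $B(Q,\lambda)=PV-\bar z-z$. Therefore

$$
\begin{aligned}
z^\top DB(Q,\lambda)&=\bar z\bar V-\bar z^2+\langle z,P(V-\bar V)\rangle-|z|^2\\
&\le\tfrac14\bar V^2+\kappa|z|^2+\tfrac14|V-\bar V|^2-|z|^2\\
&\le-(\tfrac12-\kappa)|z|^2.
\end{aligned}
$$

Since $|z|^2=\|z\|^2/n$, this is (5).

**Inequality (6).** Take $Q=q(\lambda')$ in the definitions of $z$ and $V$. The two Bellman equations give

$$
z(s,a)=(1-a)(\lambda'-\lambda)+(PV)(s,a)-\bar z.
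$$

As $\operatorname{sp}(V)\le\operatorname{sp}(z)$, it follows that $\operatorname{sp}(z)\le|\lambda'-\lambda|/(1-\kappa)$. Subtracting the equations at $(\bar s,1)$ and $(\bar s,0)$ gives

$$
|g(z)+(\lambda'-\lambda)|\le\operatorname{sp}(PV)\le\frac{\kappa}{1-\kappa}|\lambda'-\lambda|.
$$

Thus $g\circ q$ is continuous, with all difference quotients at most $-\frac{1-2\kappa}{1-\kappa}$. It has a unique zero $\lambda^*$, and (6) follows. ∎
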